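\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}

\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Exact Planar Yao-Graphs with Optimal Memory in Massively Parallel Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Yao-graph joins each of $n$ points in the plane to its Euclidean nearest neighbor in each of $k$ cones. Existing constant-round algorithms in the massively parallel computation (MPC) model build a variant with $\ell_1$ neighbors. We compute the Yao-graph itself, deterministically, for any $k=O(n)$. With $O(m)$ real-valued words per machine, where $\log n\le m\le n$, the algorithm uses $O(kn)$ total memory and $O(h\log^2h)$ rounds, where $h=2+\log_m n$. The memory is optimal, and the number of rounds is optimal up to the factor $\log^2h$. For $m=n^{\eta}$ with fixed $\eta>0$ and for $1/n\le\epsilon\le1$, this gives a $(1+\epsilon)$-spanner of a planar point set in $O(1)$ rounds with $O(n/\epsilon)$ edges and total memory.
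\end{abstract}

\end{frontmatter}

\section{Introduction}
A $(1+\epsilon)$-spanner of a point set is a graph on the points in which any two of them are joined by a path at most $1+\epsilon$ times as long as their Euclidean distance. One of the oldest examples is the Yao-graph~\cite{yao}, in which every point picks its nearest neighbor in each of $k$ equal cones. With enough cones, it also contains a Euclidean minimum spanning tree.

In the massively parallel computation model ($\mathbf{MPC}$)~\cite{bks,gsz}, the input is spread evenly over machines with $O(m)$ words of memory. In each round, a machine computes locally and then sends and receives $O(m)$ words. The \emph{total memory} is $m$ times the number of machines, and the \emph{total time} is the sum of all local running times. As is usual for geometric problems, a word can hold a real number, and arithmetic operations and comparisons take unit time. The standard setting is $m=n^{\eta}$ for a constant $\eta\in(0,1)$. We allow any $m\ge2$ with $\log n\le m\le n$, and write
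\[
h(N)=2+\log_m N,\qquad h=h(n).
\]

Aghamolaei, Baharifard and Ghodsi~\cite{abg} gave a constant-round spanner construction in the MapReduce class (MRC), which permits more machines. Aghamolaei and Ghodsi~\cite{ag} brought it to $\mathbf{MPC}$ with a range tree that answers $O(n\log^2n)$ queries per cone. Both choose neighbors by $\ell_1$ distance. Under that distance, all apices whose quadrant contains a given box agree on the best point of the box, so the problem is a semi-group computation. This fails for the Euclidean distance, and the two rules pick different neighbors. For example, from the origin, $\ell_1$ prefers $(1,0)$ to $(0.8,0.4)$, although the second point is closer.

More recently, Oh and Shin~\cite{os} constructed well-separated pair decompositions (WSPD) deterministically in $O(1)$ rounds. This gives $(1+\epsilon)$-spanners in any fixed dimension $d$ with $\epsilon^{-O(d)}n$ edges and total memory. They also find exact nearest neighbors, but without the restriction to a cone. We know of no earlier constant-round $\mathbf{MPC}$ algorithm for the exact Yao-graph with near-linear total memory.

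This paper proves the following for points in the plane.
\begin{itemize}
\item For $k=O(n)$, the exact Yao-graph can be built deterministically in $O(h\log^2h)$ rounds, with $O(kn)$ total memory and $O(kn\log n(\log\log n)^2)$ total time (\Cref{thm:main}). The hidden constants do not depend on $m$ or $\eta$, and general position is not assumed.
\item For $1/n\le\epsilon\le1$, a $(1+\epsilon)$-spanner can be built in the same number of rounds with $O(n/\epsilon)$ edges and total memory (\Cref{thm:spanner}).
\end{itemize}
The bounds on edges and memory are optimal in the worst case, and $\Omega(\log_mn)$ rounds are necessary. \Cref{table:results} compares the constructions.

Two points about the comparison with~\cite{ag} should be made explicit. First, that paper takes $k=\lfloor\pi/\sqrt\epsilon\rfloor$ for stretch $1+\epsilon$. This cannot suffice for small $\epsilon$, because some point sets need $\Omega(n/\epsilon)$ edges~\cite{ls}. We therefore compare the algorithms at equal $k$. Second, it states $O(1/\eta)$ rounds for its range queries, while the proof of its range query theorem charges $O(1/\eta^2)$. Our bound lies between these two, and all three are constant for fixed $\eta$.

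\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Spanner & Model & Edges & Total memory & Reference\\
\hline\hline
$\ell_1$ variant of Yao-graph & MRC & $O(kn)$ & subquadratic (fixed $k$) & \cite{abg}\\
$\ell_1$ variant of Yao-graph & $\mathbf{MPC}$ & $O(kn)$ & $O(kn\log^2n)$ & \cite{ag}\\
Exact Yao-graph & $\mathbf{MPC}$ & $O(kn)$ & $O(kn)$ & \Cref{thm:main}\\
\hline
WSPD, stretch $1+\epsilon$ & $\mathbf{MPC}$ & $n/\epsilon^{O(1)}$ & $n/\epsilon^{O(1)}$ & \cite{os}\\
Yao-graph, stretch $1+\epsilon$ & $\mathbf{MPC}$ & $O(n/\epsilon)$ & $O(n/\epsilon)$ & \Cref{thm:spanner}\\
\hline
\end{tabular}
\caption{Spanners in the plane in $O(1)$ rounds, for $m=n^\eta$ and fixed $\eta$.}
\label{table:results}
\end{table}

\section{Preliminaries}
Throughout, $P$ is a set of $n$ distinct points with distinct indices, and $|qp|$ is the Euclidean distance. For a nonempty $S\subseteq P$, let $\NN(q,S)$ be the point of $S$ closest to $q$, with ties broken by the smaller index. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$.

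\subsection{Sorting and Recursion in $\mathbf{MPC}$}\label{sec:model}
A \emph{record} consists of $O(1)$ words.

\begin{lemma}[\cite{goodrich,gsz}]\label{lem:sort}
Sorting and prefix computations on $N$ records, spread evenly over $\lceil N/m\rceil$ machines, can be done deterministically in $O(h(N))$ rounds and $O(N\log N)$ total time.
\end{lemma}

A \emph{routine step} of size $N$ is a constant number of such operations on $O(N)$ records. A routine step can group records by a key and, in each group, number the members, find a minimum or distribute a value. It can also make a prescribed number of copies of each record, if there are $O(N)$ copies in all.

Our recursive procedures are executed as follows. We view the memory as one array with $m$ consecutive positions per machine. A position holds a record and $O(1)$ words of scratch space. A call with $N$ input records owns a subarray of length between $N$ and $O(N)$. It gives disjoint parts of this subarray to the subcalls that it runs in parallel, and waits for their worst-case number of rounds. Each subcall returns its input records with the answers attached.

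A call with at most $m$ input records is moved to the machine holding its first position and is completed there, subcalls included. This takes $O(1)$ rounds. Since the subarrays are disjoint, a machine receives $O(m)$ records in this way. A machine takes part in at most two larger calls at a time, so disjoint calls can apply \Cref{lem:sort} simultaneously, each with its own $N$. The recursion depth will be $O(\log\log n)=O(m)$, so a machine can also store the parameters of its suspended calls.

\subsection{Yao-Graph in Sequential and Parallel Models}
For $0\le i<k$, let $C_i$ be the set of nonzero vectors with polar angle in $[2\pi i/k,\,2\pi(i+1)/k)$. The directions bounding these cones are given with the input. The Yao-graph $Y_k(P)$ joins each $q\in P$ to $\NN(q,P\cap(q+C_i))$, for each $i$ such that this set is nonempty. For fixed $k$, it can be built sequentially in $O(n\log n)$ time~\cite{cht,fs}. The neighbors in one cone can be found in $O(1)$ time on a reconfigurable mesh with $n^2$ processors~\cite{no}.

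\begin{lemma}[see \cite{barba}]\label{lem:stretch}
For $k\ge7$, the stretch factor of $Y_k(P)$ is at most $1/(1-2\sin(\pi/k))$.
\end{lemma}
\begin{proof}
Let $z$ be the neighbor of $q$ in the cone containing $p$, and let $z'$ be the point of the segment $qp$ with $|qz'|=|qz|$. Then
\[
|zp|\le|zz'|+|z'p|\le|qp|-(1-2\sin(\pi/k))\,|qz|<|qp|.
\]
Induction on the pairs, in order of distance, gives the bound.
\end{proof}

\subsection{Cones, Staircases and Monotone Matrices}\label{sec:cone}
Until \Cref{sec:yao}, we fix one cone $C=\{ue_1+ve_2: u>0,\ v\ge0\}$, where the angle between the vectors $e_1$ and $e_2$ lies in $(0,\pi/2]$. Let $u(p),v(p)$ be the coordinates of $p$ in the basis $e_1,e_2$. We say that $p$ \emph{dominates} $q$, written $q\prec p$, if $p-q\in C$. Let
\[
Y(q)=\NN(q,\{p\in P:q\prec p\}),
\]
which is undefined if no point dominates $q$.

Let $<_u$ be the lexicographic order by $(u,-v)$, and let $<_v$ be the lexicographic order by $(v,u)$. These are strict total orders on $P$. They disagree on a pair with equal $u$ and agree on a pair with equal $v$. Hence, even when coordinates are tied,
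\begin{equation}\label{eq:orders}
q\prec p\iff q<_up\ \text{ and }\ q<_vp.
\end{equation}
Vectors of $C$ are nonzero and have nonnegative inner products, so
\begin{equation}\label{eq:closer}
q\prec z\prec p\implies|qz|<|qp|.
\end{equation}

A \emph{staircase} is a subset of $P$ in which no point dominates another. We list its points in increasing $<_u$ order, which by \eqref{eq:orders} is decreasing $<_v$ order. The $\prec$-maximal points of a set form a staircase, and so do its minimal points. Both can be found by a routine step: sort by $<_u$ and take suffix maxima or prefix minima in $<_v$. For sets, $Q\prec S$ means that every point of $S$ dominates every point of $Q$.

The next lemma says that the distance matrix of two such staircases is monotone. The use of monotone matrices for nearest neighbors in cones goes back to Wee, Chaiken and Willard~\cite{wcw}. We include a proof to cover ties.

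\begin{lemma}\label{lem:monotone}
Let $Q\prec S$ be nonempty staircases. If $q,q'\in Q$ and $q<_uq'$, then $\NN(q,S)\le_u\NN(q',S)$.
\end{lemma}
\begin{proof}
Let $p=\NN(q,S)$ and $p'=\NN(q',S)$, and suppose that $p'<_up$. Then
\[
u(q)\le u(q')<u(p')\le u(p),\qquad v(q')\le v(q)\le v(p)\le v(p').
\]
The segment $qp$ is the graph of a nondecreasing affine function $v=f(u)$ on $[u(q),u(p)]$. The value of $v-f(u)$ is at most $0$ at $q'$ and at least $0$ at $p'$, so the segments $qp$ and $q'p'$ meet. The triangle inequality through a common point gives $|qp'|+|q'p|\le|qp|+|q'p'|$. Since $|qp|\le|qp'|$ and $|q'p'|\le|q'p|$, both of these are equalities. By the tie rule, each of $p,p'$ has a smaller index than the other, a contradiction.
\end{proof}

\section{Exact Yao-Graph in $\mathbf{MPC}$}
We first find nearest neighbors between two staircases. We then show that two batches of such searches, of linear total size, find all Yao edges that change both row and column in a grid. This is the main step. A recursion over grids finds the remaining edges.

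\subsection{Nearest Neighbors between Two Staircases}
Sampling a square-root number of queries is a standard way to search monotone matrices in parallel; see~\cite{ap,akps}, and~\cite{ding} for an optimal fork-join algorithm with constant-time access to entries. In $\mathbf{MPC}$, a distance can be evaluated only where both points are stored. We must therefore copy points, and keep the copies from accumulating over the recursion.

Let $\mathcal A=\{2^{2^t}:t\ge0\}$. In \Cref{alg:search}, $b=\sqrt a$, and for $|Q'|\le b$ the operation \textsc{Split}$(Q',S')$ does the following. It cuts $S'$ into $\lceil|S'|/b^2\rceil$ pieces of at most $b^2$ points and gives each piece a copy of $Q'$. It runs \textsc{Search} with parameter $b$ on all pieces in parallel, and keeps the best answer for each point of $Q'$.

\begin{algorithm}[h]
\caption{\textsc{Search}$(Q,S,a)$}
\label{alg:search}
\begin{algorithmic}[1]
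\Require{Staircases $Q\prec S$ and $a\in\mathcal A$, with $|Q|\le a$ and $1\le|S|\le a^2$}
\Ensure{$\NN(q,S)$ for every $q\in Q$}
\State{If $a=2$ or $Q=\emptyset$, compare all pairs and return.}
\State{$b\gets\sqrt a$, $r\gets\lfloor|Q|/b\rfloor$, and $q_i\gets$ the $(ib)$-th point of $Q$ for $1\le i\le r$.}
\State{Find $p_i=\NN(q_i,S)$ for $1\le i\le r$ by \textsc{Split}$(\{q_1,\dots,q_r\},S)$.}
\State{$p_0\gets$ the first point of $S$, and $p_{r+1}\gets$ the last point of $S$.}
\For{$i=0,\dots,r$ \textbf{in parallel}}
\State{$Q_i\gets$ the points of $Q$ at positions strictly between $ib$ and $(i+1)b$.}
\State{$S_i\gets\{p\in S:p_i\le_up\le_up_{i+1}\}$.}
\State{\textsc{Split}$(Q_i,S_i)$.}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Given nonempty staircases $Q\prec S$ with $N$ points in all, the points $\NN(q,S)$ for all $q\in Q$ can be found in $O(h(N)\log h(N))$ rounds and $O(N\log N\log\log N)$ total time, in a subarray of length $4N$.
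\end{lemma}
\begin{proof}
Run \Cref{alg:search} with the least $a\in\mathcal A$ such that $a\ge N$; then $a\le N^2$. The subcalls meet their requirements because $r\le b$ and $|Q_i|<b$. By \Cref{lem:monotone}, $p_0\le_u\dots\le_up_{r+1}$ and $\NN(q,S)\in S_i$ for $q\in Q_i$. Correctness follows by induction.

\emph{Memory.} Besides the original records, \textsc{Split}$(Q',S')$ makes
\[
|Q'|\bigl(\lceil|S'|/b^2\rceil-1\bigr)\le|S'|/b
\]
copies. Also, $\sum_i|S_i|=|S|+r$ and $r\le N/b$. So in each of its two batches of subcalls, a call with $N$ records holds at most $(1+1/b)^2N$ records, counting those not passed to a subcall.

Put $\lambda(a)=4(1-1/a)^2$. Then $1\le\lambda(a)<4$ and $\lambda(a)=(1+1/b)^2\lambda(b)$. Give a call with parameter $a$ and $N$ records the positions in a half-open real interval of length $\lambda(a)N$. There are at least $N$ such positions. The interval can be divided so that each record of a batch receives length $\lambda(b)$, which is what the subcalls need.

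\emph{Rounds and time.} A call consists of $O(1)$ routine steps and two consecutive batches of subcalls. Thus depth $j$ of the recursion consists of $2^j$ batches. Each has at most $4N$ records, in calls with at most $a^{3/2^j}$ records each. These calls are local once $a^{3/2^j}\le m$, so only the $O(\log h(N))$ depths with $2^j=O(h(N))$ use communication. Each such depth costs $2^j\cdot O(1+2^{-j}\log_ma)=O(h(N))$ rounds. There are $O(\log\log N)$ depths in all, and each takes $2^j\cdot O(N2^{-j}\log a)=O(N\log N)$ time.
\end{proof}

\subsection{Yao Edges across a Grid}
Every point $q$ stores one candidate neighbor. To \emph{offer} a point $p$ that dominates $q$ is to keep the better of $p$ and the current candidate. Our task is to make sure that $Y(q)$ is offered to $q$ at least once.

Let $B\subseteq P$ be divided into at most $g$ \emph{columns}, which are intervals of $<_u$, and into at most $g$ \emph{rows}, which are intervals of $<_v$. A \emph{cell} is a nonempty intersection of a row and a column, so there are at most $K=g^2$ cells. For cells $c$ and $d$, write $c\to d$ if $d$ is in a later column and a later row than $c$. In that case $c\prec d$. Let $Q_c$ and $S_c$ be the staircases of maximal and minimal points of $c$, respectively.

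Searching every pair $(Q_c,S_d)$ with $c\to d$ could multiply the memory by $\Theta(K)$. Instead, we merge the queries for each $d$ into one staircase, and arrange that almost every query goes to only one $d$. This uses four definitions.
\begin{itemize}
\item The \emph{guards} of a cell are its $<_u$-last point and its $<_v$-last point. There are at most $2K$ guards in $B$.
\item The \emph{label} of $q$ is the pair formed by the number of guards $z$ in $B$ with $z\le_uq$ and the number with $z\le_vq$. The points of $Q_c$ with a given label form a \emph{run}.
\item Each run is cut into \emph{blocks} of $\sigma=\lceil|B|/K^4\rceil$ consecutive points, the last of which may be shorter. The \emph{ends} of a block are its first and last points.
\item A block of $Q_c$ \emph{sees} the cell $d$ if $c\to d$ and its first point is not dominated by a guard of any cell $c'$ with $c'\to d$.
\end{itemize}

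\begin{lemma}\label{lem:structure}
The runs and blocks have the following properties.
\begin{enumerate}
\item[(a)] Each $Q_c$ has at most $5K$ runs. All points of a run are dominated by the same guards, so all its blocks see the same cells.
\item[(b)] The union $U_d$ of the blocks that see $d$ is a staircase, and $U_d\prec S_d$.
\item[(c)] If $q\in c$, $Y(q)\in d$ and $c\to d$, then $q\in U_d$ and $Y(q)\in S_d$.
\item[(d)] Let $R$ be a run, and suppose that the set $D$ of cells seen by its blocks is nonempty. Call the cell containing $\NN(q,\bigcup_{d\in D}S_d)$ the \emph{target} of $q\in R$. Then the points with any given target are consecutive in $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Along $Q_c$, the first entry of the label never decreases and the second never increases. Both lie in $\{0,\dots,2K\}$, so at most $4K+1$ labels occur. The label of $q$ determines which guards come after $q$ in each order. By \eqref{eq:orders}, it determines which guards dominate $q$.

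(b) We have $U_d\prec S_d$ by the definition of $\to$. Suppose that $q\prec z$ for some $q,z\in U_d$, with $q\in c$ and $z\in c'$. Since $q$ is maximal in $c$, we have $c'\ne c$. By \eqref{eq:orders}, $c'$ is then in a later column or a later row than $c$. In the first case, the $<_v$-last point $z'$ of $c'$ satisfies $q<_uz'$ and $q<_vz\le_vz'$, so it dominates $q$. In the second case, the $<_u$-last point of $c'$ dominates $q$ by symmetry. Since $c'\to d$, part (a) shows that the block of $q$ does not see $d$, a contradiction.

(c) By \eqref{eq:closer}, no point $z\in P$ satisfies $q\prec z\prec Y(q)$. A point of $c$ dominating $q$ would be such a point, so $q\in Q_c$. A point of $d$ dominated by $Y(q)$ would be one too, so $Y(q)\in S_d$. The same is true of a guard that dominates $q$ and belongs to a cell $c'\to d$. By (a), the block of $q$ sees $d$.

(d) Let $S$ be the staircase of minimal points of $\bigcup_{d\in D}S_d$. Every point of this union dominates every point of $R$. So by \eqref{eq:closer}, the nearest point of the union to $q\in R$ is $\NN(q,S)$. Along $S$, the column number never decreases and the row number never increases. Hence the points of $S$ in any one cell are consecutive. The claim follows from \Cref{lem:monotone} applied to $R\prec S$.
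\end{proof}

\Cref{alg:grid} computes targets only at the ends of blocks. Part (d) then determines the targets in all but a few blocks.

\begin{algorithm}[h]
\caption{\textsc{Grid}$(B,g)$}
\label{alg:grid}
\begin{algorithmic}[1]
\Require{$B\subseteq P$, divided into at most $g$ rows and $g$ columns, with $|B|\ge g^{12}$}
\State{Compute the sets $Q_c$ and $S_c$, the guards, the runs and the blocks.}\label{ln:prepare}
\State{Find the cells that each block sees by testing all triples (block, cell, guard). Discard the blocks that see no cell.}\label{ln:see}
\State{For all cells $d$ in parallel, find $\NN(q,S_d)$ for the ends $q$ of the blocks that see $d$. The best answer for an end gives its target.}\label{ln:first}
\State{If the ends of a block have the same target, send the block to that cell. Otherwise, send a copy to every cell that the block sees.}\label{ln:send}
\State{For all cells $d$ in parallel, find $\NN(q,S_d)$ for the points $q$ sent to $d$, and offer it to $q$.}\label{ln:second}
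\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grid}
Let $N=|B|\ge g^{12}$. \Cref{alg:grid} offers $Y(q)$ to $q$ whenever both points are in $B$ and share neither a row nor a column. It uses $O(h(N)\log h(N))$ rounds, $O(N)$ memory and $O(N\log N\log\log N)$ total time.
\end{lemma}
\begin{proof}
We use the four parts of \Cref{lem:structure}. In lines~\ref{ln:first} and~\ref{ln:second}, the queries for $d$ form a subset of $U_d$. By (b), one application of \Cref{lem:search} answers them all.

Let $q\in c$ and $Y(q)\in d$ be as in the statement. By \eqref{eq:orders}, $c\to d$. By (c), the block of $q$ sees $d$ and $Y(q)\in S_d$, so the target of $q$ is $d$. If the ends of this block have the same target, then by (d) that target is $d$. If not, the block is sent to every cell it sees. In both cases $q$ is sent to $d$ and is offered $\NN(q,S_d)=Y(q)$.

It remains to count records, using $K^6\le N$. By (a), there are at most $5K^2$ runs, and hence at most $N/\sigma+5K^2\le6K^4$ blocks. So line~\ref{ln:see} tests at most $12K^6$ triples, and line~\ref{ln:first} has at most $12K^5$ queries. By (d), the target changes fewer than $K$ times along a run, so at most $5K^3$ blocks have ends with different targets. The copies of these blocks in line~\ref{ln:send} contain at most
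\[
5K^3\cdot K\cdot\sigma\le10N
\]
points, and the other blocks contain at most $N$. Finally, $\sum_d|S_d|\le N$.

The algorithm therefore consists of $O(1)$ routine steps of size $N$ and two batches of searches, each batch of total size $O(N)$. \Cref{lem:sort,lem:search} give the bounds.
\end{proof}

\subsection{All Nearest Neighbors in One Cone}
The edges missed by \Cref{alg:grid} stay inside a row or inside a column. Recursing on rows and columns is a familiar idea in range searching~\cite{abr}. Here, doing both at once would double the memory at every level. Doing them in turn would double the number of calls, while the size shrinks only from $N$ to about $N^{11/12}$. We instead recurse on the number of columns still to be separated, and use row cuts to keep the size polynomial in that number.

Let $\rank(q)\in\{0,\dots,n-1\}$ be the position of $q$ in $P$ under $<_u$. It is computed once and stored with $q$. A \emph{$w$-slab} is the set of all points with a given value of $\lfloor\rank(q)/w\rfloor$. Thus a $gw$-slab is a union of at most $g$ $w$-slabs.

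\begin{algorithm}[h]
\caption{\textsc{Cross}$(B,g,w)$}
\label{alg:cross}
\begin{algorithmic}[1]
\Require{$g\in\mathcal A$, an integer $w\ge1$, and a subset $B$ of one $gw$-slab}
\Ensure{$Y(q)$ is offered to $q$ whenever both are in $B$, in different $w$-slabs}
\If{$|B|\le2^{12}$}
\State{Offer $p$ to $q$ for all $q,p\in B$ with $q\prec p$.}
\ElsIf{$|B|>g^{12}$}
\State{Cut $B$ into at most $g$ rows of at most $\lceil|B|/g\rceil$ points.}
\State{Run \textsc{Grid}$(B,g)$ with these rows, and with the $w$-slabs as columns.}
\State{Run \textsc{Cross}$(B',g,w)$ on all rows $B'$ in parallel.}
\Else
\State{$\gamma\gets\sqrt g$.}
\State{Run \textsc{Cross}$(B,\gamma,\gamma w)$.}\label{ln:coarse}
\State{Run \textsc{Cross}$(B\cap T,\gamma,w)$ for all $\gamma w$-slabs $T$ that meet $B$, in parallel.}\label{ln:fine}
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cone}
For the cone $C$ of \Cref{sec:cone}, all the neighbors $Y(q)$ can be computed deterministically in $O(h\log^2h)$ rounds, with $O(n)$ total memory and $O(n\log n(\log\log n)^2)$ total time.
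\end{theorem}
\begin{proof}
\emph{Correctness.} We prove the guarantee of \Cref{alg:cross} by induction on $g$ and then on $|B|$. Let $q,Y(q)\in B$ lie in different $w$-slabs. The first branch offers $Y(q)$ directly. In the second branch, the two points are in different columns. If they share a row, the call on that row offers $Y(q)$, and otherwise \Cref{lem:grid} applies. In the third branch $2^{12}<|B|\le g^{12}$, so $g>2$ and $\gamma\in\mathcal A$. Line~\ref{ln:coarse} offers $Y(q)$ if the points lie in different $\gamma w$-slabs, and line~\ref{ln:fine} does so otherwise.

Call \textsc{Cross}$(P,g_0,1)$, where $g_0$ is the least element of $\mathcal A$ with $g_0\ge n$; then $g_0\le n^2$. Distinct points lie in different $1$-slabs, so $Y(q)$ is offered whenever it exists. Only points that dominate $q$ are ever offered to it. Hence the final candidate is $Y(q)$, and there is no candidate if $Y(q)$ is undefined.

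\emph{Memory.} Parallel subcalls of \textsc{Cross} receive disjoint subsets of $B$, and the records are moved without being copied. The space used by \textsc{Grid} is released before these subcalls start. So every call can own a subarray of length $\mu|B|$, for one absolute constant $\mu$.

\emph{Rounds.} Let $\rho(g)$ be the largest number of rounds of a call with parameter $g$ and $|B|\le g^{12}$. The initial call is of this kind. The subcalls in lines~\ref{ln:coarse} and~\ref{ln:fine} have parameter $\gamma$ and at most $\gamma^{24}$ points. After at most $12$ nested uses of the second branch, all their parts have at most $\gamma^{12}$ points. In particular, the recursion depth is $O(\log\log n)$, as assumed in \Cref{sec:model}. By \Cref{lem:grid} and $h(g^{12})\le12h(g)$,
\[
\rho(g)\le2\rho(\sqrt g)+O\bigl(h(g)\log h(g)\bigr),
\]
and $\rho(g)=O(1)$ if $g=2$ or $g^{12}\le m$. At level $j$ of this recurrence $g=g_0^{1/2^j}$, so it stops at a level with $2^j=O(h)$. Level $j$ contributes $2^j\cdot O\bigl((1+2^{-j}h)\log h\bigr)=O(h\log h)$ rounds. There are $O(\log h)$ levels, so $\rho(g_0)=O(h\log^2h)$.

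\emph{Time.} Let $\tau(g)$ be the largest total time per input point of the same calls. The same argument gives $\tau(g)\le2\tau(\sqrt g)+O(\log g\log\log g)$ and $\tau(2)=O(1)$. Each of the $O(\log\log n)$ levels contributes $O(\log n\log\log n)$.
\end{proof}

\subsection{The Yao-Graph and Its Optimality}\label{sec:yao}

\begin{theorem}\label{thm:main}
Let $P$ be a set of $n$ points in the plane, let $1\le k=O(n)$, and let $m\ge2$ satisfy $\log n\le m\le n$. The exact Yao-graph $Y_k(P)$ can be computed deterministically in $\mathbf{MPC}$, with $O(m)$ words per machine, in $O(h\log^2h)$ rounds, $O(kn)$ total memory and $O(kn\log n(\log\log n)^2)$ total time. For $m=n^\eta$ with fixed $\eta>0$, the number of rounds is constant.
\end{theorem}
\begin{proof}
If $k\ge4$, every cone $C_i$ has the form required in \Cref{sec:cone}. Make one copy of $P$ for each cone. This is a routine step of size $kn$, and it takes $O(h(kn))=O(h)$ rounds. Then apply \Cref{thm:cone} to all copies in parallel. If $k<4$, do this with $4k$ cones, and keep for each point the best of its neighbors in the four parts of $C_i$.
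\end{proof}

The proofs use the distance only through the triangle inequality and \eqref{eq:closer}. Both hold for $\ell_1$ when the cone lies in a closed quadrant. So, after cutting the cones along the axes, the same bounds hold for $\ell_1$ neighbors.

The memory bound is optimal because it can be the size of the output. Let $P$ be a regular $n$-gon. The directions from a vertex to the other vertices are spaced $\pi/n$ apart, so a cone contains at most $\lceil2n/k\rceil=O(n/k)$ of them. Each vertex thus has $\Omega(k)$ nonempty cones, and $Y_k(P)$ has $\Omega(kn)$ edges.

For the rounds, Goodrich~\cite{goodrich} proved that computing the OR of $n$ bits, spread evenly over $O(n/m)$ machines, takes $\Omega(\log_mn)$ rounds deterministically, however many other machines are available. Represent bit $i$ by the point $(i,0)$ if it is one and by $(n+1+i,0)$ if it is zero, and add the points $(0,0)$ and $(n+1,0)$. The neighbor of $(0,0)$ in $C_0$ is $(n+1,0)$ exactly when all bits are zero. So no deterministic algorithm improves on the rounds of \Cref{thm:main} by more than a factor $O(\log^2h)$. We leave open whether this factor can be removed.

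\begin{theorem}\label{thm:spanner}
For $P$ and $m$ as in \Cref{thm:main} and $1/n\le\epsilon\le1$, a $(1+\epsilon)$-spanner of $P$ with $O(n/\epsilon)$ edges can be computed deterministically in $O(h\log^2h)$ rounds with $O(n/\epsilon)$ total memory. For spanners without Steiner points, the number of edges and the total memory are optimal in the worst case.
\end{theorem}
\begin{proof}
Apply \Cref{thm:main} with $k=\lceil2\pi(1+1/\epsilon)\rceil$, which is at least $7$ and is $O(n)$. Then $2\sin(\pi/k)\le2\pi/k\le\epsilon/(1+\epsilon)$, so \Cref{lem:stretch} bounds the stretch factor by $1+\epsilon$. Le and Solomon~\cite[Theorem~1.1]{ls} showed that, for $\epsilon=\Omega(1/n)$, there are sets of $n$ points in the plane on which every such spanner has $\Omega(n/\epsilon)$ edges. Listing these edges takes $\Omega(n/\epsilon)$ words.
\end{proof}

\end{document}
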